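# Universal integral dynamics for aggregative game equilibrium seeking: The exact threshold beyond monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine when a single coordinator, which measures only the average decision, can steer every population of projected-gradient agents with $\ell$-strongly convex costs to the set of aggregative equilibria. If the price matrix has symmetric part $S$ and skew part $K\neq0$, the threshold is $\ell^\star=-\sup_\beta\lambda_2(S+\mathrm j\beta K)$, where $\lambda_2$ is the *second* smallest eigenvalue. For $\ell>\ell^\star$, we design a linear integral law with two states that converges globally, with a bound independent of the number of agents. The games covered need not be monotone or potential, and may have several isolated equilibria. For $\ell<\ell^\star$, we prove that every smooth coordinator with nondegenerate rest points, of any order, makes the unique equilibrium of some game unstable. In place of a Lyapunov function, the convergence proof uses a quantitative Bendixson inequality for self-intersecting curves.

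*Index Terms:* Aggregative games, Non-monotone variational inequalities, Integral control, Projected dynamical systems.

## I. Introduction

In an aggregative game, the cost of each agent depends on the others only through the average decision. Such games model, for example, electric vehicle charging and network congestion, where the average determines a price [3], [4]. In the semi-decentralized architecture, a coordinator measures the average and broadcasts a price, to which each agent reacts. The coordinator knows the matrix $C$ that maps the average to the price, but not the costs, the constraints or the number of the agents. One control law must therefore work for all populations.

Most available laws rely on monotonicity or on a potential function. Specifically, De Persis and Grammatico [1] couple projected-gradient agents with an integral law, and ask the strong convexity modulus $\ell$ of the costs to dominate a norm of $C$. In [2], they allow coupling constraints under strict monotonicity. Belgioioso and Grammatico [4] treat merely monotone games. Beyond monotonicity, convergence is known for a class of hypomonotone games [5] and under weak Minty conditions [6], [7]. For scalar decisions, Bendixson's criterion and its extensions give convergence of best-response dynamics with two agents [8], [9] or with limited interaction [9].

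On the negative side, Saari and Simon [10] show that universally convergent price adjustment needs derivative information, and [11], [12] construct games that defeat given uncoupled learning dynamics. These results do not say which interaction structures admit a universal law.

The contribution of this paper is to locate that boundary for the games of [1]. We define a critical modulus $\ell^\star(C)$ and prove that a universal coordinator exists if $\ell>\ell^\star(C)$ and does not exist if $\ell<\ell^\star(C)$. Roughly speaking, for nonsymmetric $C$:

- one non-monotone direction can always be overcome;
- two can be overcome exactly when $C$ rotates every non-monotone plane;
- three can never be overcome.

Two linear states suffice in the whole range $\ell>\ell^\star(C)$, so neither nonlinearity nor a higher order moves the threshold. To our knowledge, neither half of this characterization was known.

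Several ingredients have precedents. Our law is a washout filter, as in [5], [13], here of rank at most two and with a complex gain. The rotational part of a game is exploited for stabilization in [14]. The reduction of one non-monotone direction to a scalar fixed-point problem underlies the algorithm for rank-one bimatrix games in [15]. Our instability proof perturbs a multiple eigenvalue at zero, as does a root-locus argument in [12].

Section II describes the games and the coordinators. Sections III and IV contain the positive and the negative result. Section V compares the threshold with earlier conditions, Section VI gives examples, and Section VII concludes. All proofs are in the Appendix.

### Basic notation

$\mathrm j$ is the imaginary unit, $\overline u$ the complex conjugate and $u^*$ the conjugate transpose. Norms are Euclidean or spectral. The eigenvalues of a Hermitian matrix are ordered as $\lambda_1\le\lambda_2\le\cdots$. We write $\boldsymbol x=\mathrm{col}(x^1,\dots,x^N)$, $\boldsymbol{\mathcal X}=\mathcal X^1\times\dots\times\mathcal X^N$, $\mathrm{avg}(\boldsymbol x)=\frac1N\sum_ix^i$, and
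$$R:=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.$$

### Definitions

For a closed convex set $\mathcal Y$, $\mathrm{proj}_{\mathcal Y}$ is the projection, $N_{\mathcal Y}$ the normal cone, and $\Pi_{\mathcal Y}(x,v)$ the projection of $v$ onto the tangent cone at $x$. A point $x$ solves $\mathrm{VI}(\mathcal Y,F)$ if $0\in F(x)+N_{\mathcal Y}(x)$. For locally Lipschitz $F$, the system $\dot x=\Pi_{\mathcal Y}(x,-F(x))$ has a unique maximal Carathéodory solution from each point of $\mathcal Y$, and this solution satisfies $-\dot x\in F(x)+N_{\mathcal Y}(x)$ almost everywhere [16]. In the plane, $a\wedge b:=a_1b_2-a_2b_1$ and $\operatorname{curl}G:=\partial_1G_2-\partial_2G_1$.

## II. Technical background: Aggregative games and universal coordinators

Fix $C\in\mathbb R^{n\times n}$ and $\ell>0$, and let $S:=\frac12(C+C^\top)$ and $K:=\frac12(C-C^\top)$. Agent $i\in\{1,\dots,N\}$ chooses $x^i\in\mathcal X^i\subset\mathbb R^n$. When the average is $\sigma$, its cost is
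$$J^i(x^i,\sigma)=f^i(x^i)+(C\sigma)^\top x^i.\tag{1}$$

**Standing Assumption 1.** *Compactness and convexity*, from [1]. Each $\mathcal X^i$ is nonempty, compact and convex. Each $f^i:\mathbb R^n\to\mathbb R$ is of class $\mathcal C^2$, with $\nabla^2f^i\succeq\ell I$ on $\mathcal X^i$. □

We denote by $\mathcal G(C,\ell)$ the class of all such games, with any $N\ge1$. The best response to a price $p$, namely $\mathrm{br}^i(p):=\operatorname{argmin}_{x\in\mathcal X^i}\{f^i(x)+p^\top x\}$, is $1/\ell$-Lipschitz in $p$.

**Definition 1.** *Aggregative equilibrium*, from [1], [3]. A vector $\boldsymbol x\in\boldsymbol{\mathcal X}$ is an aggregative equilibrium if the residual
$$r(\boldsymbol x):=\Big(\frac1N\sum_{i=1}^N\big\|x^i-\mathrm{br}^i(C\,\mathrm{avg}(\boldsymbol x))\big\|^2\Big)^{1/2}\tag{2}$$
is zero. The set of these vectors is $\boldsymbol{\mathcal X}^{\rm eq}$. □

As in [1], the agents respond to the broadcast price $p$ by
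$$\dot x^i=\Pi_{\mathcal X^i}\big(x^i,\,-\nabla f^i(x^i)-p\big),\qquad y:=\mathrm{avg}(\boldsymbol x).\tag{3}$$

**Definition 2.** *Universal coordinator.* A *coordinator* is a system
$$\dot z=\phi(z,y),\qquad p=h(z,y),\qquad z\in\mathbb R^m,\quad m\ge0,\tag{4}$$
with $\phi,h$ of class $\mathcal C^1$, that has for each constant $y$ exactly one rest point $z^{\rm eq}(y)$, at which $\partial_z\phi$ is nonsingular and $h=Cy$. It is *stable* if $\partial_z\phi$ is Hurwitz at these points. A stable coordinator is *universal* for $\mathcal G(C,\ell)$ if, for every game in the class and every initial condition, the solution of (3)–(4) is bounded and $\mathrm{dist}(\boldsymbol x(t),\boldsymbol{\mathcal X}^{\rm eq})\to0$. □

The rest points of (3)–(4) thus correspond one-to-one to the aggregative equilibria. The law of [1], $\dot z=k(y-z)$ with $p=Cz$, is a stable coordinator. So is the static law $p=Cy$.

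**Definition 3.** *Critical modulus.* We set $\ell^\star(C):=-\infty$ if $K=0$, and otherwise
$$\ell^\star(C):=-\sup_{\beta\in\mathbb R}\lambda_2(S+\mathrm j\beta K).\tag{5}$$
□

Letting $\beta\to\infty$ shows that $\ell^\star(C)=-\infty$ whenever $n\le2$. In higher dimensions, the critical modulus is determined by the planes on which the game has no rotation. Their orthonormal bases form the set
$$\mathcal U:=\{U\in\mathbb R^{n\times2}\mid U^\top U=I,\ U^\top KU=0\}.$$

**Lemma 1.** *Geometric characterization.* If $n\ge3$ and $K\ne0$, then
$$-\ell^\star(C)=\min_{U\in\mathcal U}\lambda_{\max}(U^\top SU)\ \in\ [\lambda_2(S),\lambda_3(S)].\tag{6}$$
□

Formula (5) will provide the controller, and formula (6) the obstruction.

## III. Continuous-time integral dynamics above the critical modulus

The design parameters come from one matrix inequality.

**Lemma 2.** *Design inequality.* Let $K\neq0$ and $\ell>\ell^\star(C)$. There exist $\beta\in\mathbb R$, $\mu\in(0,\ell]$ and a nonzero $w\in C\,\mathbb C^n$ such that
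$$\ell I+S+\mathrm j\beta K+ww^*\succeq\mu I.\tag{7}$$
□

With $V:=\sqrt2\,[\operatorname{Re}w\ \ \operatorname{Im}w]$, we propose the stable coordinator
$$\dot z=k\,(I+\beta R)\,(V^\top y-z),\qquad p=Cy+V(V^\top y-z),\qquad z\in\mathbb R^2,\tag{8}$$
whose gain satisfies
$$0<k\le\frac{\mu^2}{4(1+\gamma)\,|c|\,\|w\|^2},\qquad c:=1+\mathrm j\beta,\qquad\gamma:=|c|^2\Big(1+\frac{\|w\|^2}{\mu}\Big).\tag{9}$$
Since $V=CW$ for a real matrix $W$, the price equals $C\sigma$ with $\sigma=y+W(V^\top y-z)$. The coordinator can thus broadcast an estimate of the average, as in [1].

We analyze the closed loop in a more general setting. Let $\mathcal Y\subset\mathbb R^d$ be nonempty, compact and convex, and let $F:\mathbb R^d\to\mathbb R^d$ be of class $\mathcal C^1$. Suppose that, for some $\beta\in\mathbb R$, $\mu>0$ and nonzero $w\in\mathbb C^d$,
$$\operatorname{Re}\big(c\,u^*DF(x)u\big)+|w^*u|^2\ge\mu\|u\|^2\qquad\forall x\in\mathcal Y,\ u\in\mathbb C^d.\tag{10}$$
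With $V$, $c$, $\gamma$ defined as above, consider
$$\dot x=\Pi_{\mathcal Y}\big(x,-F(x)-V(V^\top x-z)\big),\qquad\dot z=k(I+\beta R)(V^\top x-z).\tag{11}$$

For real $u$ we have $|w^*u|^2=\frac12\|V^\top u\|^2$. Hence $F_V(x):=F(x)+VV^\top x$ is $\mu$-strongly monotone on $\mathcal Y$. The problem $\mathrm{VI}(\mathcal Y,F_V-Vz)$ therefore has a unique solution $\hat x(z)$, which is $\|V\|/\mu$-Lipschitz in $z$. If $x$ tracked $\hat x(z)$ exactly, then $z$ would follow the planar field
$$G(z):=(I+\beta R)\big(V^\top\hat x(z)-z\big).\tag{12}$$

Our first step shows that the rotation in the gain makes this field contract area.

**Lemma 3.** *Divergence dominates curl.* Under (10), $G$ is a locally uniform limit of $\mathcal C^1$ fields $G_\eta$ such that
$$|\operatorname{curl}G_\eta|\le-\gamma\operatorname{div}G_\eta\quad\text{on }\mathbb R^2.\tag{13}$$
□

Bendixson's criterion does not yet apply. Because the agents lag behind $\hat x(z)$, the curve $z(t)$ is not an orbit of a planar system and may cross itself. Our second step is a form of the criterion that holds for all curves.

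**Lemma 4.** *Circulation–flux inequality.* Let $G:\mathbb R^2\to\mathbb R^2$ be a locally uniform limit of $\mathcal C^1$ fields satisfying (13). Every closed, piecewise $\mathcal C^1$ curve $z(\cdot)$, simple or not, satisfies
$$\Big|\oint G(z)^\top\dot z\,dt\Big|\le\gamma\oint|G(z)\wedge\dot z|\,dt.\tag{14}$$
□

A curve whose velocity is nearly parallel to $G$ has a large circulation and a small flux. By (14), it cannot keep moving in a bounded region. A small-gain argument makes this precise.

**Proposition 1.** *Finite energy.* Assume (9) and (10). Every solution of (11) is bounded and converges to the set $\{(x,V^\top x)\mid x\text{ solves }\mathrm{VI}(\mathcal Y,F)\}$. Moreover, with $\Delta:=\operatorname{diam}\mathcal Y+\|V^\top x(0)-z(0)\|$,
$$\int_0^\infty\big(\|x-\hat x(z)\|^2+\|V^\top x-z\|^2\big)\,dt\le M_0\Delta^2,\tag{15}$$
where $M_0$ depends only on $\beta,\mu,\|w\|,k$. □

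**Theorem 1.** *Global convergence.* Let $\ell>\ell^\star(C)$. If $K=0$, the law $p=Cy$ is universal for $\mathcal G(C,\ell)$. If $K\ne0$, the law (8), with parameters satisfying (7) and (9), is universal for $\mathcal G(C,\ell)$, and every solution satisfies
$$\int_0^\infty r(\boldsymbol x(t))^2\,dt\le M\Big(\max_i\operatorname{diam}\mathcal X^i+\|V^\top y(0)-z(0)\|\Big)^2,\tag{16}$$
where $M$ depends only on $\|C\|,\ell,\beta,\mu,\|w\|,k$. □

The case $K=0$ is the classical potential case. For $K\ne0$, the total time during which $r>\epsilon$ is $O(\epsilon^{-2})$, uniformly in $N$ and in the Lipschitz constants of the gradients $\nabla f^i$. If the equilibria are isolated, each solution converges to one of them, since its limit set is connected.

## IV. Impossibility below the critical modulus

For $\ell<\ell^\star(C)$, Lemma 1 gives a plane without rotation on which $\ell I+S$ is negative definite. By tilting this plane and adjusting the costs, a population can present any small Jacobian of the form $aI+bR$. No coordinator handles all of these.

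**Lemma 5.** *Destabilizing Hessian.* Let $0<\ell<\ell^\star(C)$. Let $A_c,B_c,C_c,D_c$ be real matrices, with $A_c$ nonsingular, such that $T(s):=D_c+C_c(sI-A_c)^{-1}B_c$ satisfies $T(0)=C$. There is a symmetric $H\succ\ell I$ such that:

(i) $H+C+tI$ is nonsingular for all $t\ge0$;

(ii) $\mathcal A(H):=\begin{bmatrix}-H-D_c&-C_c\\B_c&A_c\end{bmatrix}$ has an eigenvalue with positive real part. □

**Theorem 2.** *No universal coordinator.* Let $0<\ell<\ell^\star(C)$. For every coordinator and every $N\ge1$, there is a game in $\mathcal G(C,\ell)$, with $N$ identical agents constrained to a Euclidean ball, with the following properties.

(i) The only aggregative equilibrium is $\boldsymbol x=0$, which is interior. The linearization of (3)–(4) at $(0,z^{\rm eq}(0))$ has an eigenvalue with positive real part.

(ii) If the coordinator is stable, then $z^{\rm eq}(0)$ has a neighborhood $\mathcal Z$ such that $\boldsymbol x(t)\not\to0$ for almost every initial condition in $\boldsymbol{\mathcal X}\times\mathcal Z$. □

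Theorems 1 and 2 together give the main result.

**Corollary 1.** *Exact threshold.* A universal coordinator for $\mathcal G(C,\ell)$ exists if $\ell>\ell^\star(C)$, and it can be chosen linear and of order at most two. None exists if $\ell<\ell^\star(C)$. □

**Remark 1.** We do not decide the case $\ell=\ell^\star(C)$. Also, Theorem 2 concerns the coordinators of Definition 2. It does not cover time-varying or hybrid laws, or laws with degenerate rest points. □

## V. Discussion on the convergence condition

The pseudo-gradient of the game is $\boldsymbol F(\boldsymbol x)=\mathrm{col}(\nabla f^i(x^i)+Cy)_{i=1}^N$. It is monotone for all games in $\mathcal G(C,\ell)$ exactly when $\ell\ge-\lambda_1(S)$. Since $\ell^\star(C)\le-\lambda_2(S)$, Theorem 1 places no restriction on $\lambda_1(S)$. The first eigenvalues of the rotated Hermitian parts of $C$ describe its numerical range. The second eigenvalues, which appear in (5), describe its rank-two numerical range [17].

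The additional games are not covered by weak Minty conditions [6], [7]. These require a point $\boldsymbol x^\circ$ and a constant $\rho$ such that
$$\boldsymbol u^\top(\boldsymbol x-\boldsymbol x^\circ)\ge-\rho\|\boldsymbol u\|^2\quad\text{whenever}\quad\boldsymbol u\in\boldsymbol F(\boldsymbol x)+N_{\boldsymbol{\mathcal X}}(\boldsymbol x).$$
Let $\ell<-\lambda_1(S)$, let $v$ be a unit eigenvector for $\lambda_1(S)$, and take $f^i=\frac\ell2\|\cdot\|^2$ and $\mathcal X^i=[-v,v]$. At both points $\pm\mathbf 1\otimes v$, the set $\boldsymbol F+N_{\boldsymbol{\mathcal X}}$ contains a neighborhood of zero. Then $\boldsymbol x^\circ$ would have to equal both, whatever the value of $\rho$.

Next, the condition $\min\{\ell,k\}>\frac12\|C\|_\infty+\frac k{2N}$ stated in [1, Th. 1] can hold when $\ell<\ell^\star(C)$, which would contradict Theorem 2. That condition is in fact not sufficient for stability. Take $n=2$, $N=3$, $\ell=k=1$, $C=-I+\frac12R$, $f^i=\frac12\|\cdot\|^2$ and unit discs. The condition holds and the only equilibrium is zero. However, the dynamics of [1] have the eigenvalues $-1+\sqrt{1\pm\mathrm j/2}$ there, with positive real part. The Gershgorin estimate in [1] omits that the last block row of its matrix has $N$ off-diagonal blocks. We use no convergence result from [1].

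Finally, Proposition 1 applies beyond the model (1). The proof of Theorem 1 gives convergence for any $\mathcal C^1$ price function whose Jacobians satisfy (7) with common $\beta,\mu,w$. It also covers Nash equilibrium seeking, where agent $i$ adds $\frac1NC^\top x^i$ to its gradient. If $N\ge2|c|\|C\|/\mu$, then (10) still holds with $\mu/2$ in place of $\mu$, and each cost is convex in the agent's own decision. With the gain chosen accordingly, (8) steers the agents to the set of Nash equilibria.

## VI. Illustrative examples

*A repelling equilibrium.* Let $n=2$, $\ell=1$ and $C=-2I+R$. With $f^i=\frac12\|\cdot\|^2$ and unit discs, the only equilibrium is zero. It is unstable under $p=Cy$. It is also unstable under the law of [1] for every gain, since $s^2+(1+k)s+k(-1\pm\mathrm j)$ has a root with positive real part. On the other hand, (7) holds with $\beta=-2$, $\mu=1$ and $w=\sqrt2\,\mathrm{col}(1,\mathrm j)$. Hence
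$$\dot z=k(I-2R)(2y-z),\qquad p=Cy+2(2y-z),\qquad 0<k\le\tfrac1{416\sqrt5},$$
is globally convergent for this game and for every other game in $\mathcal G(C,1)$.

*Two coupled markets.* Let $C=\mathrm{diag}(-I_2+aR,\ bR)$, with $a\ge0$ and $b>0$. The eigenvalues of $S+\mathrm j\beta K$ are $-1\pm\beta a$ and $\pm\beta b$. The second smallest is maximal at $\beta=1/(a+b)$, so
$$\ell^\star(C)=\frac b{a+b}.$$
Monotonicity requires $\ell\ge1$ for every $a$, whereas the threshold tends to zero as the rotation $a$ grows. For $a=0$, the first block is potential and the second is monotone. Each block alone admits a universal coordinator for every $\ell>0$. Together they admit none for $\ell<1$, however small $b$ is.

## VII. Conclusion and outlook

Whether one coordinator can serve all populations of an aggregative game is decided by a second-eigenvalue condition on the price matrix. Above the threshold, two integrators with a rotated gain suffice. Below it, no smooth nondegenerate coordinator works. The critical case, the threshold under coupling constraints, and the threshold for fully distributed dynamics remain open.

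## Appendix: Proofs

### Proof of Lemma 1

Every three-dimensional subspace contains the range of some $U\in\mathcal U$: choose in it a unit vector $u_1$, and then a unit vector $u_2$ orthogonal to $u_1$ and $Ku_1$. Thus the compact set $\mathcal U$ is nonempty, and the minimum $\nu$ in (6) is at most $\lambda_3(S)$.

For $U\in\mathcal U$ we have $U^\top(S+\mathrm j\beta K)U=U^\top SU$. By the Courant–Fischer theorem, $\lambda_2(S+\mathrm j\beta K)\le\nu$ for all $\beta$. In particular, $\lambda_2(S)\le\nu$.

Conversely, fix $\alpha<\nu$ that is not an eigenvalue of $S$, and let $Q:=S-\alpha I$. It suffices to find $\beta$ such that $Q+\mathrm j\beta K$ has at least $n-1$ positive eigenvalues. Since $\alpha<\lambda_3(S)$, the matrix $Q$ has at most two negative eigenvalues. If it has at most one, take $\beta=0$.

Suppose it has two. Because $\alpha<\nu$, the form $K$ vanishes on no plane on which $Q\preceq0$. This property and the inertia of $Q+\mathrm j\beta K$ are invariant under a simultaneous real congruence of $Q$ and $K$. We may therefore assume $Q=\mathrm{diag}(-I_2,I_{n-2})$. The planes on which $Q\preceq0$ are then the ranges of
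$$[u_1\ u_2]=\begin{bmatrix}I_2\\Z\end{bmatrix},\qquad Z=[z_1\ z_2],\quad\|Z\|\le1,$$
and $\psi(Z):=u_1^\top Ku_2$ has no zero on this closed ball.

It follows that $|\psi(Z)|/\sqrt{\det(I-Z^\top Z)}$ tends to infinity as $\|Z\|\to1$, and so has an interior minimizer. This quotient equals $|u^\top Kv|$ for any basis $u,v$ of the plane that is orthonormal for $-Q$. It therefore depends only on the plane. After a further congruence that preserves $Q$, we may assume that the minimizer is $Z=0$.

The denominator has zero derivative at $Z=0$, hence so does $\psi$. This says that the off-diagonal blocks of $K$ vanish. Thus $K=\mathrm{diag}(bR,K_2)$ and
$$\psi(Z)=-b+z_1^\top K_2z_2 .$$
Take for $z_2$ a top unit singular vector of $K_2$, and for $z_1$ a multiple of $K_2z_2$, which is orthogonal to $z_2$. This shows that $z_1^\top K_2z_2$ attains every value in $[-\|K_2\|,\|K_2\|]$ on the ball. Since $\psi$ has no zero, $|b|>\|K_2\|$.

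Choose $\beta$ with $\beta|b|>1>\beta\|K_2\|$. Then $I+\mathrm j\beta K_2\succ0$, and $-I+\mathrm j\beta bR$ has the positive eigenvalue $\beta|b|-1$. This gives $n-1$ positive eigenvalues. ■

### Proof of Lemma 2

By (5), there is $\beta$ such that $A:=\ell I+S+\mathrm j\beta K$ has at least $n-1$ positive eigenvalues. For every $u\in\mathbb C^n$,
$$u^*(S+\mathrm j\beta K)u=\operatorname{Re}\big((1+\mathrm j\beta)\,u^*Cu\big).\tag{17}$$
On the proper subspace $\mathcal K:=\ker C^\top\subset\mathbb C^n$ we have $u^*Cu=0$, so $A$ is positive definite there. Hence $\mathbb C^n$ is the direct sum of $\mathcal K$ and its $A$-orthogonal complement, and the inertias of $A$ on these two subspaces add up. Consequently, $\mathcal K$ lies in a hyperplane $w^\perp$ on which $A$ is positive definite.

We have $w\in\mathcal K^\perp=C\,\mathbb C^n$. After scaling $w$ by a large factor, a Schur complement gives $A+ww^*\succ0$. Take $\mu:=\min\{\ell,\lambda_1(A+ww^*)\}$. ■

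### Proof of Lemma 3

*Step 1: smoothing.* The map $\mathrm{proj}_{\mathcal Y}$ is the $1$-Lipschitz gradient of a convex function. Let $P_\eta$ be its convolution with a smooth probability density supported in the ball of radius $\eta$. Then $P_\eta$ takes values in $\mathcal Y$, differs from $\mathrm{proj}_{\mathcal Y}$ by at most $\eta$, and has a symmetric Jacobian $B$ with $0\preceq B\preceq I$. Consider the following smoothed version of Robinson's normal map [18]:
$$\mathcal N_\eta(q):=q-P_\eta(q)+F_V(P_\eta(q)),\qquad D\mathcal N_\eta=I-B+DF_V\,B .$$

If $D\mathcal N_\eta\,a=0$, then $u:=Ba$ satisfies
$$0=a^\top B(I-B)a+u^\top DF_V\,u\ge\mu\|u\|^2.$$
So $u=0$, and in turn $a=0$. Moreover, $\mathcal N_\eta(q)-q$ is bounded uniformly in $q$ and $\eta$. Thus $\mathcal N_\eta$ is a proper local diffeomorphism of $\mathbb R^d$, hence a diffeomorphism by Hadamard's theorem.

Set $\hat x_\eta(z):=P_\eta(\mathcal N_\eta^{-1}(Vz))$, and define $G_\eta$ by (12) with $\hat x_\eta$ in place of $\hat x$. Let $\eta\to0$ and $z_\eta\to z$. The points $\mathcal N_\eta^{-1}(Vz_\eta)$ are bounded. For any limit point $q$, the point $x=\mathrm{proj}_{\mathcal Y}(q)$ satisfies $Vz-F_V(x)=q-x\in N_{\mathcal Y}(x)$, so $x=\hat x(z)$. Hence $G_\eta\to G$ locally uniformly.

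*Step 2: the Jacobian.* Let $e:=\mathrm{col}(1,-\mathrm j)/\sqrt2$. Then
$$Ve=\overline w,\qquad VV^\top=ww^*+\overline w\,w^\top,\qquad e^*(I+\beta R)=c\,e^* .$$
Fix $z$, and evaluate all Jacobians at $q=\mathcal N_\eta^{-1}(Vz)$ and $x=P_\eta(q)\in\mathcal Y$. Define
$$a:=(D\mathcal N_\eta)^{-1}Ve,\qquad u:=Ba=D\hat x_\eta(z)\,e,\qquad\zeta:=e^*V^\top u=w^\top u .$$
A direct computation gives
$$\operatorname{div}G_\eta+\mathrm j\operatorname{curl}G_\eta=2\,e^*DG_\eta\,e=2c(\zeta-1).\tag{18}$$

By the definition of $a$,
$$(I-B)a+DF(x)u+VV^\top u=\overline w .$$
Multiply by $c\,u^*$ and take real parts. We have $\operatorname{Re}c=1$, $u^*(I-B)a=a^*B(I-B)a\ge0$ and $u^*VV^\top u=|w^*u|^2+|\zeta|^2$. Therefore (10) yields
$$\mu\|u\|^2+|\zeta|^2\le\operatorname{Re}(c\,\overline\zeta).$$

Let $\vartheta:=\|w\|^2/(\mu+\|w\|^2)\in(0,1)$. Since $|\zeta|\le\|w\|\|u\|$, we get $|\zeta|^2\le\vartheta\operatorname{Re}(c\overline\zeta)$, that is,
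$$|\zeta-\vartheta c/2|\le\vartheta|c|/2 .$$
This has two consequences. First, $\operatorname{Re}(c\zeta)\le\frac\vartheta2(\operatorname{Re}(c^2)+|c|^2)=\vartheta$. Second, $|\zeta-c/2|\le|c|/2=|1-c/2|$, so $|\zeta-1|\le|c|$. By (18),
$$\operatorname{div}G_\eta\le-2(1-\vartheta),\qquad|\operatorname{curl}G_\eta|\le2|c|^2 .$$
Since $\gamma=|c|^2/(1-\vartheta)$, this proves (13). ■

### Proof of Lemma 4

Both sides of (14) are continuous under locally uniform convergence of the field. They are also continuous under approximation of the curve by inscribed polygons, which converge uniformly with derivatives converging in $L^1$. We may thus assume that $G$ is $\mathcal C^1$ and satisfies (13), and that the curve is a closed polygonal path.

Subdivide the edges so that any two either coincide as sets or meet at most at endpoints. The path becomes a closed walk in a finite plane graph. Cut out the cycle closed by the first repeated vertex, and iterate. This partitions the directed edges, with multiplicity, into cycles. Each cycle is either a simple closed polygon or one edge traversed back and forth.

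A cycle of the second kind has zero circulation. For a simple polygon $\Gamma$ with interior $\Omega$, in either orientation, Green's theorem and (13) give
$$\Big|\oint_\Gamma G^\top dz\Big|=\Big|\iint_\Omega\operatorname{curl}G\Big|\le\gamma\Big|\iint_\Omega\operatorname{div}G\Big|=\gamma\Big|\oint_\Gamma G\wedge dz\Big|\le\gamma\oint_\Gamma|G\wedge dz| .$$
Summing over the cycles proves (14). ■

### Proof of Proposition 1

*Step 1: boundedness.* The vector $\xi:=z-V^\top x(0)$ satisfies
$$\tfrac12\tfrac d{dt}\|\xi\|^2\le-k\|\xi\|^2+k|c|\|V\|\Delta\|\xi\| .$$
Hence the solution exists for all $t\ge0$, and $z(t)$ stays in the disc $\mathcal B$ of center $V^\top x(0)$ and radius $\rho:=(1+|c|\|V\|)\Delta$. On $\mathcal B$ we have $\|G\|\le2|c|\rho$.

*Step 2: tracking.* Let $\varepsilon:=x-\hat x(z)$. Almost everywhere,
$$Vz-\dot x\in(F_V+N_{\mathcal Y})(x),\qquad Vz\in(F_V+N_{\mathcal Y})(\hat x(z)).$$
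Strong monotonicity gives $\varepsilon^\top\dot x\le-\mu\|\varepsilon\|^2$. With the Lipschitz bound on $\hat x$, we obtain $\frac d{dt}\|\varepsilon\|\le-\mu\|\varepsilon\|+\frac{\|V\|}\mu\|\dot z\|$ almost everywhere. Write $\|\cdot\|_\tau$ for the norm of $L^2(0,\tau)$. Gronwall's lemma and Young's convolution inequality give
$$\|\varepsilon\|_\tau\le\frac\Delta{\sqrt{2\mu}}+\frac{\|V\|}{\mu^2}\|\dot z\|_\tau .\tag{19}$$

*Step 3: small gain.* Close the $\mathcal C^1$ arc $z|_{[0,\tau]}$ by a segment, which lies in $\mathcal B$ and has length at most $2\rho$. By Lemmas 3 and 4,
$$\int_0^\tau G(z)^\top\dot z\,dt\le\gamma\int_0^\tau|G(z)\wedge\dot z|\,dt+4(1+\gamma)|c|\rho^2 .$$
Along the solution, $G(z)=\dot z/k-\delta$, where $\delta:=(I+\beta R)V^\top\varepsilon$. In particular, $|G(z)\wedge\dot z|=|\delta\wedge\dot z|$. By the Cauchy–Schwarz inequality,
$$\frac1k\|\dot z\|_\tau^2\le(1+\gamma)|c|\big(\|V\|\,\|\varepsilon\|_\tau\|\dot z\|_\tau+4\rho^2\big).$$
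Since $\|V\|^2\le2\|w\|^2$, condition (9) gives $(1+\gamma)|c|\|V\|^2/\mu^2\le1/(2k)$. Inserting (19), we find
$$\frac1{2k}\|\dot z\|_\tau^2\le(1+\gamma)|c|\Big(\frac{\|V\|\Delta}{\sqrt{2\mu}}\|\dot z\|_\tau+4\rho^2\Big).$$
Thus $\|\dot z\|_\tau\le M_1\Delta$ for all $\tau$, with $M_1$ depending only on $\beta,\mu,\|w\|,k$. Now (15) follows from (19) and $\|\dot z\|=k|c|\,\|V^\top x-z\|$.

*Step 4: convergence.* The velocities $\dot x$ and $\dot z$ are bounded. Hence $\varepsilon$ and $V^\top x-z$ are Lipschitz in $t$ and square integrable, so they tend to zero. Every limit point therefore satisfies $x=\hat x(z)$ and $z=V^\top x$, which gives $0\in F(x)+N_{\mathcal Y}(x)$. ■

### Proof of Theorem 1

*Case $K=0$.* Let $p=Cy$ and $\Phi(\boldsymbol x):=\frac1N\sum_if^i(x^i)+\frac12y^\top Cy$. By Moreau's decomposition, $\dot\Phi=-\frac1N\sum_i\|\dot x^i\|^2$. Strong monotonicity of $\nabla f^i+N_{\mathcal X^i}$ gives $\|\dot x^i\|\ge\ell\|x^i-\mathrm{br}^i(p)\|$, so $\dot\Phi\le-\ell^2r^2$. Thus $r(\boldsymbol x(t))$ is square integrable and Lipschitz, and tends to zero. By compactness, $\mathrm{dist}(\boldsymbol x(t),\boldsymbol{\mathcal X}^{\rm eq})\to0$.

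*Case $K\ne0$.* In the variable $x:=\boldsymbol x/\sqrt N$, the closed loop (3), (8) is (11) with
$$\mathcal Y=\boldsymbol{\mathcal X}/\sqrt N,\qquad F(x)=\boldsymbol F(\sqrt Nx)/\sqrt N,$$
and with $\mathbf 1\otimes w/\sqrt N$ in place of $w$. This vector has norm $\|w\|$, and $\operatorname{diam}\mathcal Y\le\max_i\operatorname{diam}\mathcal X^i$. The Jacobian is $DF=\mathrm{diag}(\nabla^2f^i)+\frac1N\mathbf 1\mathbf 1^\top\otimes C$.

For $u=\mathrm{col}(u^1,\dots,u^N)$, put $v:=N^{-1/2}\sum_iu^i$, so that $\|v\|\le\|u\|$. By (17) and (7), the left side of (10) is at least
$$\ell\|u\|^2+v^*(S+\mathrm j\beta K+ww^*)v\ \ge\ \ell\|u\|^2-(\ell-\mu)\|v\|^2\ \ge\ \mu\|u\|^2 .$$
The solutions of $\mathrm{VI}(\boldsymbol{\mathcal X},\boldsymbol F)$ are the aggregative equilibria, so Proposition 1 proves universality.

For the bound, let $\hat{\boldsymbol x}:=\sqrt N\hat x(z)$, $\hat y:=\mathrm{avg}(\hat{\boldsymbol x})$ and $\varepsilon:=x-\hat x(z)$. Then $\|y-\hat y\|\le\|\varepsilon\|$, and the $i$th block of $\hat{\boldsymbol x}$ is $\mathrm{br}^i(C\hat y+V(V^\top\hat y-z))$. Hence
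$$r(\boldsymbol x)\le\|\varepsilon\|+\frac1\ell\Big((\|C\|+\|V\|^2)\|\varepsilon\|+\|V\|\,\|V^\top y-z\|\Big),$$
and (16) follows from (15). ■

### Proof of Lemma 5

*Step 1: a family of planes.* Since $\ell^\star(C)>0$, we have $n\ge3$ and $K\ne0$. By Lemma 1, some $U_0=[u_1\ u_2]\in\mathcal U$ satisfies $U_0^\top SU_0\prec-\ell I$.

We may assume $Ku_1\ne0$. If only $Ku_2$ is nonzero, exchange the columns. If $KU_0=0$, rotate $u_1$ slightly towards a unit vector in the range of $K$. That vector is orthogonal to $u_1$ and $u_2$, so membership in $\mathcal U$ and the strict inequality persist.

The vector $Ku_1$ is orthogonal to $u_1$ and $u_2$. For small real $b$, the matrix
$$U_b:=\Big[\,u_1\quad\sqrt{1-\tfrac{b^2}{\|Ku_1\|^2}}\;u_2+\tfrac b{\|Ku_1\|^2}Ku_1\Big]$$
therefore has orthonormal columns and satisfies $U_b^\top KU_b=bR$. For $\theta=(a,b)$ in a small open disc $\Theta$ around zero,
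$$H_\theta:=aI-U_b^\top SU_b\succ\ell I,\qquad H_\theta+U_b^\top CU_b=aI+bR .$$

Define
$$\chi_\theta(s):=\det(sI-A_c)\,\det\big(sI+H_\theta+U_b^\top T(s)U_b\big).$$
This is the characteristic polynomial of $\left[\begin{smallmatrix}-H_\theta-U_b^\top D_cU_b&-U_b^\top C_c\\B_cU_b&A_c\end{smallmatrix}\right]$. It is thus real and monic, with coefficients analytic in $\theta$. Since $T(0)=C$, the matrix $E_b(s):=I+U_b^\top(T(s)-C)U_b/s$ is analytic near $(b,s)=(0,0)$, and
$$\chi_\theta(s)=\det(sI-A_c)\,\det\big(aI+bR+sE_b(s)\big).\tag{20}$$

*Step 2: some $\chi_\theta$ is unstable.* Suppose that, for all $\theta\in\Theta$, all roots of $\chi_\theta$ have nonpositive real part. By (20), zero is a root of $\chi_0$ of some multiplicity $q\ge2$. For small $\theta$, let $s_1,\dots,s_q$ be the roots of $\chi_\theta$ near zero. The sums $\pi_1:=\sum_is_i$ and $\pi_2:=\sum_is_i^2$ are real and vanish at $\theta=0$. They are analytic in $\theta$ by the residue theorem.

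Since $\pi_1\le0$, its linear part vanishes, so $\pi_1=O(\|\theta\|^2)$. All the real parts are nonpositive, hence $\operatorname{Re}s_i=O(\|\theta\|^2)$ for each $i$. Next,
$$\pi_2=\sum_i(\operatorname{Re}s_i)^2-\sum_i(\operatorname{Im}s_i)^2\le O(\|\theta\|^4).$$
So the linear part of $\pi_2$ also vanishes, and $\sum_i(\operatorname{Im}s_i)^2=O(\|\theta\|^2)$. Thus $s_i=O(\|\theta\|)$. The remaining roots are bounded, so $\chi_\theta(0)=O(\|\theta\|^q)$.

On the other hand, (20) gives $\chi_\theta(0)=\det(-A_c)\|\theta\|^2$. Hence $q=2$, which means that $E:=E_0(0)$ is invertible.

For any fixed $\theta=(a,b)$, as $\tau\downarrow0$,
$$\tau^{-2}\chi_{\tau\theta}(\tau s)\to\det(-A_c)\det(aI+bR+sE)$$
locally uniformly in $s$. By Hurwitz's theorem, the eigenvalues of $-E^{-1}(aI+bR)$ have nonpositive real part. The same holds for $-\theta$, so these eigenvalues are purely imaginary.

Taking $\theta=(0,1)$ gives $\operatorname{tr}(E^{-1}R)=0$, so $E^{-1}$ is symmetric. Taking $\theta=(1,0)$ then shows that its eigenvalues are both real and purely imaginary, hence zero. This is a contradiction.

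So some $\chi_\theta$ with $\theta\in\Theta$ has a root with positive real part. This is an open condition, and we fix such a $\theta$ with $b\neq0$.

*Step 3: extension to $\mathbb R^n$.* For $L>\ell$, let
$$H:=U_bH_\theta U_b^\top+L(I-U_bU_b^\top)\succ\ell I .$$
We work in an orthonormal basis that extends the columns of $U_b$. As $L\to\infty$,
$$L^{2-n}\det(sI-\mathcal A(H))=L^{2-n}\det(sI-A_c)\det(sI+H+T(s))\to\chi_\theta(s)$$
for every $s$ that is not an eigenvalue of $A_c$. These polynomials have bounded degree, so the convergence is locally uniform on $\mathbb C$. Hurwitz's theorem gives (ii) for large $L$.

In the same basis, the lower right block of $H+C+tI$ is invertible for large $L$. Its Schur complement is $(a+t)I+bR+O(1/L)$, uniformly in $t\ge0$. The singular values of $(a+t)I+bR$ are at least $|b|>0$. Hence (i) also holds for large $L$. ■

### Proof of Theorem 2

Let $z_0:=z^{\rm eq}(0)$, and let $A_c,B_c,C_c,D_c$ be the Jacobians $\partial_z\phi,\partial_y\phi,\partial_zh,\partial_yh$ at $(z_0,0)$. By the implicit function theorem, $Dz^{\rm eq}(0)=-A_c^{-1}B_c$. Differentiating $h(z^{\rm eq}(y),y)=Cy$ then gives $T(0)=C$.

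Take $H$ from Lemma 5. For $\rho>0$ and $\kappa\ge0$, give every agent the data
$$\mathcal X^i=\{x\mid\|x\|\le\rho\},\qquad f^i(x)=\tfrac12x^\top Hx+\kappa\max\{0,\|x\|^2-\rho^2/4\}^3 .$$
The second term is convex and $\mathcal C^2$, so the game belongs to $\mathcal G(C,\ell)$.

(i) Best responses are unique, so at an equilibrium all agents choose the same $x$. The gradient of the second term and the normal vectors of the ball are nonnegative multiples of $x$. Hence $(H+C+tI)x=0$ for some $t\ge0$, and Lemma 5(i) gives $x=0$. Conversely, zero is an equilibrium.

Near $(0,z_0)$, the closed loop is a $\mathcal C^1$ differential equation. Its linearization leaves the subspace $x^1=\dots=x^N$ invariant and acts there as $\mathcal A(H)$. The claim follows from Lemma 5(ii).

(ii) If $A_c$ is Hurwitz, there is a positive definite quadratic form $\Psi$ in $z-z_0$ such that $\dot\Psi\le-\alpha\Psi+\alpha'\|y\|^2$ near $(z_0,0)$, with $\alpha,\alpha'>0$. We can therefore choose a compact sublevel set $\mathcal Z$ of $\Psi$, and then $\rho>0$, such that for inputs with $\|y(t)\|\le\rho$:

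- $\mathcal Z$ is forward invariant;
- for solutions in $\mathcal Z$, $y(t)\to0$ implies $z(t)\to z_0$.

Let $p_{\max}$ bound $\|h(z,y)\|$ for $z\in\mathcal Z$ and $\|y\|\le\rho$. Choose $\kappa$ so large that $x^\top\nabla f^i(x)>\rho\,p_{\max}$ whenever $\|x\|=\rho$. Then $\boldsymbol{\mathcal X}\times\mathcal Z$ is forward invariant and the projections in (3) are inactive on it. The time-one map $g$ of the unprojected closed loop is a local $\mathcal C^1$ diffeomorphism on a neighborhood of this set. By (i), $Dg(0,z_0)$ has an eigenvalue of modulus greater than one.

By the center-stable manifold theorem [19, Th. III.7], the points whose forward orbits under $g$ stay sufficiently close to $(0,z_0)$ lie in a $\mathcal C^1$ submanifold $\mathcal W$ of positive codimension. If $\boldsymbol x(t)\to0$, then $z(t)\to z_0$, so the initial condition belongs to $\bigcup_{\nu\ge0}g^{-\nu}(\mathcal W)$. Preimages of null sets under local diffeomorphisms are null. Hence this union has measure zero. ■
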